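# Stochastic Policy Gradient Methods: Momentum Alone Lowers the Sample Complexity from $\varepsilon^{-3}$ to $\varepsilon^{-2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

For Fisher-non-degenerate policies, the known improvements on the $\tilde{\mathcal O}(\varepsilon^{-3})$ sample complexity of vanilla policy gradient (PG) use Hessian information, Fisher preconditioning or second-order smoothness. We prove that ordinary heavy-ball momentum is enough, and that PG without momentum is polynomially slower. First, we show that the return of such policies admits a *Lipschitz ascent field*: an unknown Lipschitz vector field whose inner product with the gradient dominates the optimality gap. On every smooth objective with this property, the last iterate of stochastic heavy ball needs $\tilde{\mathcal O}(\varepsilon^{-2})$ samples, in any dimension. Second, we construct a two-state MDP with a three-parameter Cauchy policy that satisfies our assumptions with no approximation error. There, vanilla PG needs $\tilde\Omega(\varepsilon^{-3})$ trajectories to approach the best policy in the class, for every prescribed schedule of batch sizes and bounded step-sizes. The same separation holds for stochastic gradient descent with i.i.d. additive noise. Finally, a randomized Nesterov variant attains the accelerated rates of stochastic convex optimization, up to logarithms, under a Lipschitz ascent field.

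## 1 Introduction

Policy gradient (PG) methods (Williams, 1992; Sutton et al., 1999) train a policy $\pi_\theta$ by stochastic gradient ascent on its expected return $J(\theta)$. The return is not concave, so a global guarantee needs some structure.

For continuous state and action spaces, the most studied structure is that of *Fisher-non-degenerate* (FND) policies with a small compatible approximation error. It gives a weak gradient dominance inequality: up to an error floor, the optimality gap is at most a constant times $\|\nabla J(\theta)\|$. From this inequality, Yuan et al. (2022) derive a $\tilde{\mathcal O}(\varepsilon^{-3})$ sample complexity for Vanilla-PG. Fatkhullin et al. (2023) improve it to $\tilde{\mathcal O}(\varepsilon^{-2.5})$ by combining momentum with gradient transport (N-PG-IGT), and to $\tilde{\mathcal O}(\varepsilon^{-2})$ by combining momentum with a Hessian correction (HARPG). For normalized momentum without a correction, their bound remains $\tilde{\mathcal O}(\varepsilon^{-3})$.

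These results suggest that the corrections are responsible for the speed-up. So does the lower bound of Masiha et al. (2026): under smoothness and weak gradient dominance alone, every method that sees only stochastic gradients needs $\Omega(\varepsilon^{-3})$ of them. However, that bound does not concern MDPs, and the comparisons between PG methods are comparisons of upper bounds. This leaves a basic question open:

> *Is Vanilla-PG really slower than its momentum-based variants, and if so, which ingredient makes the difference?*

We show that it is slower, and that momentum by itself closes the whole gap.

### 1.1 Summary of contributions

- We show that FND policies have more structure than gradient dominance records. Their return admits a Lipschitz ascent field (Lemma 1). For any smooth objective with such a field, plain momentum (MPG) has last-iterate sample complexity $\tilde{\mathcal O}(\varepsilon^{-2})$ (Theorem 1). MPG is HARPG with the Hessian term deleted.

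- Under the same assumptions, Vanilla-PG needs $\tilde\Omega(\varepsilon^{-3})$ trajectories (Theorem 2). The bound holds for the actual REINFORCE estimator on an MDP, and also for SGD with additive noise. Momentum therefore changes the exponent of the sample complexity in the regime where noise dominates.

- An accelerated variant (A-MPG) matches both terms of the optimal rate for smooth stochastic convex optimization, up to logarithms (Theorem 3).

**Table 1.** Global guarantees for FND policies. Earlier results impose their assumptions on all of $\mathbb R^d$. Ours need them only on a superlevel set. The A-MPG row assumes no error floor and holds with constant probability.

| Algorithm | Trajectories | Policy updates | Needs beyond gradients and smoothness |
|---|---|---|---|
| Vanilla-PG (Yuan et al., 2022) | $\tilde{\mathcal O}(\varepsilon^{-3})$ | $\tilde{\mathcal O}(\varepsilon^{-3})$ | nothing |
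| N-PG-IGT (Fatkhullin et al., 2023) | $\tilde{\mathcal O}(\varepsilon^{-2.5})$ | $\mathcal O(\varepsilon^{-2.5})$ | Lipschitz Hessian |
| HARPG (Fatkhullin et al., 2023) | $\tilde{\mathcal O}(\varepsilon^{-2})$ | $\mathcal O(\varepsilon^{-2})$ | Hessian-vector products |
| ANPG (Mondal and Aggarwal, 2024) | $\mathcal O(\varepsilon^{-2})$ | $\mathcal O(\varepsilon^{-1})$ | Fisher-vector products, inner loop |
| **Vanilla-PG, lower bound** | $\tilde\Omega(\varepsilon^{-3})$ | | |
| **MPG** | $\tilde{\mathcal O}(\varepsilon^{-2})$ | $\tilde{\mathcal O}(\varepsilon^{-2})$ | nothing |
| **A-MPG** | $\tilde{\mathcal O}(\varepsilon^{-2})$ | $\tilde{\mathcal O}(\varepsilon^{-1/2})$ | nothing |

### 1.2 Related work

**Existing results for FND policies.** The framework is due to Liu et al. (2020), building on Agarwal et al. (2021). It is also used by Ding et al. (2022), Masiha et al. (2022) and the works in Table 1. Naskar et al. (2026) observed that, when its assumptions hold at every $\theta\in\mathbb R^d$, every policy already lies within the error floor. They propose an exploratory natural PG method and a one-sided compatibility condition. We keep on-policy sampling, use an on-policy version of their condition, and avoid the degeneracy by localizing to a level set, as Masiha et al. (2026) do for gradient dominance. The rate $\varepsilon^{-2}$ itself is not new for FND policies. What is new is that a gradient oracle and momentum suffice for it, and that Vanilla-PG cannot attain it.

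**Structured nonconvex optimization.** An ascent field is a one-point version of an invexity kernel (Hanson, 1981). Convex rates are known when the field is a multiple of $\theta^*-\theta$, which is quasar-convexity (Hinder et al., 2020; Wang and Wibisono, 2023). Gupta and Wojtowytsch (2025) and Hermant (2026) obtain acceleration under related aiming conditions. Under hidden convexity, Fatkhullin et al. (2024) prove $\tilde{\mathcal O}(\varepsilon^{-3})$ with and without momentum, and Tyurin et al. (2026) report convex rates for nearly affine reparameterizations. Our field need not point at a maximizer, and no reparameterization need make the objective concave.

**The role of momentum.** Several works find that heavy-ball momentum does not save samples on least-squares problems (Kidambi et al., 2018; Morwani et al., 2026), or that it tracks SGD at small step-sizes (Wang et al., 2024). Gao et al. (2024) show a benefit for stationarity in composite problems with small batches. Drori and Shamir (2020) prove stationarity lower bounds specific to SGD. We know of no earlier separation between $\varepsilon^{-2}$ and $\varepsilon^{-3}$ for the objective gap that allows arbitrary batch sizes.

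**Techniques we build on.** Our Lyapunov function is the convex one for heavy ball (see Sebbouh et al., 2021), with the field in place of $\theta^*-\theta$. Cutkosky et al. (2023) showed that momentum can be analyzed against a moving comparator instead of as a gradient estimate. A-MPG uses the random extrapolation of Even et al. (2021). The hard instance adapts the flashing ratchet of statistical physics (Reimann, 2002).

## 2 Preliminaries

### 2.1 Problem formulation

We consider a discounted MDP $(\mathcal S,\mathcal A,\mathcal P,r,\rho,\gamma)$ with possibly continuous spaces and $|r|\le r_{\max}$. The return of a policy is $J(\pi)=\mathbb E[\sum_{k\ge0}\gamma^kr(s_k,a_k)]$, and $J(\theta)=J(\pi_\theta)$ for $\theta\in\mathbb R^d$. Let $\nu^\pi$ be the normalized discounted state-action occupancy and $A^\pi$ the advantage function. The performance difference lemma (Kakade and Langford, 2002) states that, for every policy $\bar\pi$,
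$$J(\bar\pi)-J(\theta)=\frac1{1-\gamma}\,\mathbb E_{\nu^{\bar\pi}}[A^{\pi_\theta}(s,a)].\tag{1}$$

### 2.2 Global optimality on a superlevel set

Fix a target value $J^\circ$ and a depth $\Delta>0$, and set
$$f(\theta)=J^\circ-J(\theta),\qquad \Omega=\{\theta:f(\theta)\le\Delta\}.$$
Throughout, the initial point satisfies $f(\theta_0)\le\Delta/2$, and the goal is $f(\theta)\le\varepsilon$. Structural assumptions are made only on $\Omega$. We prove, rather than assume, that the iterates stay there.

### 2.3 Policy gradient

Draw an independent horizon $H\ge1$ with $\mathbb P(H>k)=\gamma^k$, run $\pi_\theta$ for $H$ steps, and set
$$g(\theta)=\sum_{k=0}^{H-1}r(s_k,a_k)\sum_{i=0}^{k}\nabla\log\pi_\theta(a_i|s_i).\tag{2}$$
Vanilla-PG iterates $\theta_{t+1}=\theta_t+\lambda_t\bar g_t$, where $\bar g_t$ is the average of $B_t$ independent copies of $g(\theta_t)$.

## 3 Momentum-Based Policy Gradient Algorithms

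### 3.1 Momentum Policy Gradient

**Motivation.** Existing analyses treat the momentum direction $d_t$ as an estimate of $\nabla J(\theta_t)$. To average the noise down to $\varepsilon$, it must remember about $\varepsilon^{-2}$ gradients. The parameter can move a constant distance in that time, so the old gradients are stale, and HARPG corrects them with Hessians.

We do not ask $d_t$ to estimate the gradient. We treat it as a velocity, and an energy balance accounts for changes in the gradient, however rapid. Only the unknown direction of progress has to vary slowly. This lets us use the classical method of Polyak (1964) unchanged.

> **Algorithm 1: MPG.** Input $\theta_0,T,\eta,\lambda$. Set $d_{-1}=0$. For $t=0,\dots,T-1$:
> 1. Sample $g_t=g(\theta_t)$.
> 2. $d_t=(1-\eta)d_{t-1}+\eta g_t$.
> 3. $\theta_{t+1}=\theta_t+\lambda d_t$.
>
> Return $\theta_T$.

### 3.2 Accelerated Momentum Policy Gradient

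The second method coasts for a random time before each gradient query.

> **Algorithm 2: A-MPG.** Input $\theta_0,T,\alpha,h$. Set $p_0=0$. For $t=0,\dots,T-1$:
> 1. Draw $q_t\sim\mathrm{Exp}(1)$ and set $\tilde\theta_t=\theta_t+\alpha^{-1}(1-e^{-\alpha q_t})\,p_t$.
> 2. Sample a stochastic gradient $g_t$ at $\tilde\theta_t$, possibly a mini-batch average.
> 3. $p_{t+1}=e^{-\alpha q_t}p_t+hg_t$ and $\theta_{t+1}=\tilde\theta_t+2hg_t$.
>
> Return $\theta_T$.

## 4 Global Convergence Analysis

### 4.1 Assumptions

**Assumption 1 (Regularity).** The density $\pi_\theta(a|s)$ is positive and twice continuously differentiable in $\theta$. For all $\theta,s,a$, we have $\|\nabla\log\pi_\theta(a|s)\|\le M_g$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le M_h$.

**Proposition 1.** Under Assumption 1, $J$ is $L$-smooth, $\mathbb E\,g(\theta)=\nabla J(\theta)$ and $\mathbb E\|g(\theta)\|^2\le G^2$, where
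$$L=\frac{r_{\max}(M_g^2+M_h)}{(1-\gamma)^2},\qquad G^2=\frac{6r_{\max}^2M_g^2}{(1-\gamma)^3}.$$

Let $F(\theta)=\mathbb E_{\nu^{\pi_\theta}}[\nabla\log\pi_\theta\,\nabla\log\pi_\theta^\top]$ be the Fisher matrix. Fix a comparator policy $\bar\pi$ and a floor $\varepsilon_0\ge0$, and take $J^\circ=J(\bar\pi)-\varepsilon_0$.

**Assumption 2 (Fisher non-degeneracy).** For some $\mu_F>0$ and all $\theta\in\Omega$, $F(\theta)\succeq\mu_FI$.

**Assumption 3 (One-sided compatibility).** For all $\theta\in\Omega$,
$$\mathbb E_{\nu^{\bar\pi}}\Big[A^{\pi_\theta}(s,a)-(1-\gamma)\big\langle F(\theta)^{-1}\nabla J(\theta),\nabla\log\pi_\theta(a|s)\big\rangle\Big]\le(1-\gamma)\varepsilon_0 .$$

The usual transfer error assumption bounds the mean square of this residual by $\varepsilon_{\rm bias}$, with $\bar\pi$ optimal. By Jensen's inequality it implies Assumption 3 with $\varepsilon_0=\sqrt{\varepsilon_{\rm bias}}/(1-\gamma)$.

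The following property makes sense for any objective.

**Definition 1.** A *$(\Lambda,U)$-ascent field*, with $\Lambda\ge1$, is a $\Lambda$-Lipschitz map $u:\Omega\to\mathbb R^d$ such that
$$\|u(\theta)\|\le U\quad\text{and}\quad\langle\nabla J(\theta),u(\theta)\rangle\ge J^\circ-J(\theta)\qquad\text{for all }\theta\in\Omega.\tag{3}$$

**Lemma 1.** Under Assumptions 1–3, $u(\theta)=F(\theta)^{-1}\mathbb E_{\nu^{\bar\pi}}[\nabla\log\pi_\theta]$ is a $(\Lambda,U)$-ascent field with
$$U=\frac{M_g}{\mu_F},\qquad\Lambda=1+\frac{M_h}{\mu_F}+\frac{M_g^2}{\mu_F^2}\Big(2M_h+\frac{M_g^2}{1-\gamma}\Big).$$

Applying Cauchy–Schwarz to (3) gives the weak gradient dominance used in earlier work. That step discards the Lipschitz continuity of $u$, which is the property we exploit. Our algorithms never evaluate $u$.

### 4.2 Convergence analysis of MPG

The first theorem applies to a general objective and a general gradient oracle.

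**Theorem 1 (Global convergence of MPG).** Let $J:\mathbb R^d\to\mathbb R$ have a $(\Lambda,U)$-ascent field and satisfy
$$J(\theta')\le J(\theta)+\langle\nabla J(\theta),\theta'-\theta\rangle+\tfrac L2\|\theta'-\theta\|^2\qquad\text{for all }\theta,\theta'.\tag{4}$$
Suppose that, given the past, $g_t$ has mean $\nabla J(\theta_t)$ and second moment at most $G^2$. Let $T\ge3$ satisfy $T\ge8\Lambda\log T$, and set
$$\beta=\frac{2\log T}{T},\qquad\eta=\frac{4\Lambda\beta}{1+4\Lambda\beta},\qquad\lambda=\min\Big\{\frac1{8L},\ \frac UG\sqrt{\frac\beta\Lambda}\Big\}.$$
Let $\delta_T=4GU\sqrt{\Lambda\beta}+16LU^2\beta$. Then there is an event $\mathcal E$ such that
$$\mathbb E\big[(J^\circ-J(\theta_T))\mathbf 1_{\mathcal E}\big]\le\frac\Delta T+3\delta_T,\qquad\mathbb P(\mathcal E^c)=\mathcal O\Big(\frac{\delta_T\log T}{\Delta}\Big),$$
where $\mathcal O$ hides an absolute constant.

**Corollary 1.** Under Assumptions 1–3, MPG with one trajectory per iteration achieves $J(\bar\pi)-\mathbb E J(\theta_T)\le\varepsilon_0+\varepsilon$ with $T=\tilde{\mathcal O}(\varepsilon^{-2})$.

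The corollary follows from Proposition 1, Lemma 1 and the bound $f\le2r_{\max}/(1-\gamma)$ on $\mathcal E^c$. The scalings $\eta\approx1/T$ and $\lambda\approx1/\sqrt T$ are those of HARPG at iteration $T$. Thus its Hessian correction can be removed without changing the exponent.

### 4.3 A lower bound for Vanilla-PG

**Theorem 2 (Vanilla-PG is polynomially slower).** There are absolute constants $c,M_g,M_h,\mu_F,\Delta>0$ for which the following holds. For every sufficiently small $\varepsilon>0$, there exist a two-state MDP with $\mathcal A=\mathbb R^2$, rewards in $\{0,1\}$ and $\gamma=1/2$, a Cauchy policy class with $d=3$, and a point $\theta_0$, such that:

1. Assumptions 1–3 hold with these constants, with $\varepsilon_0=0$, and with $\bar\pi$ the best policy in the class. Moreover, $f(\theta_0)\le\Delta/2$.
2. For all deterministic step-sizes $\lambda_t\in(0,1]$ and batch sizes $B_t\ge1$ with
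$$\sum_{t<T}B_t\le\frac{c\,\varepsilon^{-3}}{\log^2(1/\varepsilon)},$$
Vanilla-PG satisfies $\max_\theta J(\theta)-J(\theta_t)>\varepsilon$ for every $t\le T$, with probability at least $1-\varepsilon$.

One instance defeats all schedules, including non-monotone ones. By Corollary 1, MPG solves the same instance with $\tilde{\mathcal O}(\varepsilon^{-2})$ trajectories. The exponent 3 matches the upper bound of Yuan et al. (2022). Rescaling the reward replaces $\lambda_t\le1$ by any other constant bound.

**Remark 1 (Additive noise).** The proof also covers the oracle $g=\nabla J(\theta)\pm\frac\kappa2e_3$, with independent fair signs and an absolute constant $\kappa$. So heavy ball beats SGD by a factor $\tilde\Omega(1/\varepsilon)$ on a smooth problem in $\mathbb R^3$ with bounded i.i.d. additive noise.

### 4.4 Convergence analysis of A-MPG

**Theorem 3 (Acceleration).** Let $J$ be $L$-smooth and have a $(\Lambda,U)$-ascent field for $J^\circ=\sup J$. Suppose that $g_t$ is conditionally unbiased with variance at most $\sigma^2$. Let $T\ge3$ satisfy $T\ge32\Lambda\log T$, and set
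$$\beta=\frac{2\log T}T,\qquad\alpha=4\Lambda\beta,\qquad h=\min\Big\{\frac1{4L},\ \frac{2U}\sigma\sqrt{\Lambda\beta^3}\Big\}.$$
Let $\delta'_T=32\Lambda LU^2\beta^2+8\sigma U\sqrt{\Lambda\beta}$. Then for A-MPG there is an event $\mathcal E$ such that
$$\mathbb E[f(\theta_T)\mathbf 1_{\mathcal E}]\le f(\theta_0)(1+\beta)^{-T}+\delta'_T,\qquad\mathbb P(\mathcal E^c)\le\frac{f(\theta_0)+3\delta'_T\log T}{\Delta}.$$

Since $(1+\beta)^{-T}=\mathcal O(T^{-2})$, and $f(\theta_0)\le2LU^2$ by (3) and $\|\nabla f\|^2\le2Lf$, accuracy $\varepsilon$ is reached with constant probability after
$$\tilde{\mathcal O}\Big(\Lambda+\sqrt{\Lambda LU^2/\varepsilon}+\Lambda\sigma^2U^2/\varepsilon^2\Big)$$
queries. For constant $\Lambda$, this is the optimal complexity of smooth stochastic convex optimization, up to logarithms (Nemirovski and Yudin, 1983; Lan, 2012). For FND policies with $J^\circ=\sup_\theta J(\theta)$, batches of size $\varepsilon^{-3/2}$ give the last row of Table 1.

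## 5 Concluding Remarks

For objectives with a Lipschitz ascent field, including returns of FND policies, the sample complexity exponent is at least 3 for the plain stochastic gradient method and 2 once momentum is added.

The lower bound has limits. It concerns the iterates under prescribed schedules, so it does not cover iterate averaging or step-sizes that adapt to the data. Its target is the best policy in the class, and its Hessian is not Lipschitz uniformly in $\varepsilon$. It is also a worst-case construction, and we make no claim about how often the mechanism occurs in practice.

## References

- Agarwal, Kakade, Lee, Mahajan (2021). On the theory of policy gradient methods. *JMLR* 22.
- Cutkosky, Mehta, Orabona (2023). Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*.
- Ding, Zhang, Lavaei (2022). On the global optimum convergence of momentum-based policy gradient. *AISTATS*.
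- Drori, Shamir (2020). The complexity of finding stationary points with stochastic gradient descent. *ICML*.
- Dubins, Savage (1965). A Tchebycheff-like inequality for stochastic processes. *PNAS* 53.
- Even et al. (2021). A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. *NeurIPS*.
- Fatkhullin, Barakat, Kireeva, He (2023). Stochastic policy gradient methods: improved sample complexity for Fisher-non-degenerate policies. *ICML*.
- Fatkhullin, He, Hu (2024). Stochastic optimization under hidden convexity. arXiv:2401.00108.
- Gao, Rodomanov, Stich (2024). Non-convex stochastic composite optimization with Polyak momentum. *ICML*.
- Gupta, Wojtowytsch (2025). Nesterov acceleration in benignly non-convex landscapes. *ICLR*.
- Hanson (1981). On sufficiency of the Kuhn–Tucker conditions. *J. Math. Anal. Appl.* 80.
- Hermant (2026). Acceleration for Polyak–Łojasiewicz functions with a gradient aiming condition. arXiv:2602.10022.
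- Hinder, Sidford, Sohoni (2020). Near-optimal methods for minimizing star-convex functions and beyond. *COLT*.
- Kakade, Langford (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Kidambi, Netrapalli, Jain, Kakade (2018). On the insufficiency of existing momentum schemes for stochastic optimization. *ICLR*.
- Lan (2012). An optimal method for stochastic composite optimization. *Math. Program.* 133.
- Liu, Zhang, Başar, Yin (2020). An improved analysis of (variance-reduced) policy gradient and natural policy gradient methods. *NeurIPS*.
- Masiha, Kiyavash, Thiran (2026). Sharp first-order lower bounds under α-Polyak–Łojasiewicz conditions. arXiv:2606.28278.
- Masiha, Salehkaleybar, He, Kiyavash, Thiran (2022). Stochastic second-order methods improve best-known sample complexity of SGD for gradient-dominated functions. *NeurIPS*.
- Mondal, Aggarwal (2024). Improved sample complexity analysis of natural policy gradient algorithm with general parameterization. *AISTATS*.
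- Morwani, Meterez, Nair, Kakade (2026). Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179.
- Naskar et al. (2026). Beyond uniform Fisher non-degeneracy: exploratory compatible regression for policy optimization. arXiv:2612.38297.
- Nemirovski, Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Polyak (1964). Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* 4.
- Reimann (2002). Brownian motors: noisy transport far from equilibrium. *Physics Reports* 361.
- Sebbouh, Gower, Defazio (2021). Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. *COLT*.
- Sutton, McAllester, Singh, Mansour (1999). Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*.
- Tyurin, Pham, Khrulkov, Oseledets (2026). LongTails: automated research in optimization. arXiv:2611.13872.
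- Wang, Malladi, Wang, Lyu, Li (2024). The marginal value of momentum for small learning rate SGD. *ICLR*.
- Wang, Wibisono (2023). Continuized acceleration for quasar convex functions in non-convex optimization. *ICLR*.
- Williams (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning* 8.
- Yuan, Gower, Lazaric (2022). A general sample complexity analysis of vanilla policy gradient. *AISTATS*.

# Appendix

## A Further Discussion of Assumptions

**A Cauchy policy with no floor.** Take one state, the reward $1/(1+a^2)$, and the centered Cauchy policy with scale $e^{-\theta}$. The score is $(1-x^2)/(1+x^2)$ with $x=ae^\theta$, so Assumption 1 holds and $F=1/2$. The return is $J=P/(1-\gamma)$ with $P=1/(1+e^{-\theta})$.

For the optimal comparator $a=0$, the field of Lemma 1 is $u=2$. With $\varepsilon_0=0$, Assumption 3 reads $2P(1-P)\ge1-P$, which holds exactly when $\theta\ge0$. Hence the localized assumptions allow a constant initial gap together with a zero floor.

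**Other objectives.** A concave $J$ with bounded $\Omega$ has the field $\theta^*-\theta$, with $\Lambda=1$. Ascent fields also survive reparameterization. Suppose that $\tilde J$ has a field $\tilde u$ and that $c$ has a bounded, Lipschitz and uniformly surjective Jacobian. Then $\tilde J\circ c$ has the field $(Dc)^\dagger\,\tilde u\circ c$.

**Relation to gradient dominance.** Suppose only that $J$ is $L$-smooth and $f\le U\|\nabla J\|$ on $\Omega$. Let $u$ be the projection of $U^2\nabla J/\varepsilon$ onto the ball of radius $U$. Then $\langle\nabla J,u\rangle\ge f-\varepsilon$, and $u$ is $LU^2/\varepsilon$-Lipschitz. Theorem 1 gives $\tilde{\mathcal O}(LG^2U^4\varepsilon^{-3})$, which has the form of the lower bound of Masiha et al. (2026). So $\Lambda$ interpolates between the concave and the gradient-dominated rates.

## B Proof Sketch of the Main Results

**Step 1. An energy that follows the field.** The upper bounds track the gap $f$ plus a multiple of $\|p-\beta u(\theta)\|^2$, where $p$ is the velocity. The terms $\langle\nabla J,p\rangle$ from the two parts cancel, leaving $-\beta\langle\nabla J,u\rangle\le-\beta f$.

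**Step 2. Friction absorbs the variation of the field.** In one step, $\beta u(\theta)$ moves by at most $\beta\Lambda\|p\|$. A friction coefficient $4\Lambda\beta$ dominates this change.

**Step 3. A ratchet against Vanilla-PG.** The hard gap function is a bowl of slope about $\varepsilon$, with fine spiral grooves that follow the ascent field. The ridges between the grooves act as gates. The sign of a third, noisy coordinate opens either the even or the odd gates. Each opening lets the iterate move one groove outward, and it cannot move back. This outweighs the inward slope unless the noise is suppressed, which costs $\tilde\Omega(\varepsilon^{-3})$ samples in total.

## C Notation and Useful Lemmas

By Kirszbraun's theorem, followed by projection onto the ball of radius $U$, an ascent field extends to $\mathbb R^d$ with the same $\Lambda$ and $U$. We use this extension throughout. The gap inequality in (3) is used only on $\Omega$.

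**Proof of Proposition 1.** Smoothness is Lemma 4.4 of Yuan et al. (2022). Let $S_k$ be the inner sum in (2). Since $\mathbb P(H>k)=\gamma^k$, we have $\mathbb Eg=\sum_k\gamma^k\mathbb E[r(s_k,a_k)S_k]=\nabla J$. The sequence $S_k$ is a martingale with $\mathbb E\|S_k\|^2\le(k+1)M_g^2$. Cauchy–Schwarz gives $\mathbb E\|g\|^2\le r_{\max}^2M_g^2\,\mathbb EH^3$, and $\mathbb EH^3\le6/(1-\gamma)^3$. ∎

**Proof of Lemma 1.** Let $\bar s(\theta)=\mathbb E_{\nu^{\bar\pi}}[\nabla\log\pi_\theta]$. By (1), Assumption 3 is equivalent to
$$J(\bar\pi)-J(\theta)-\varepsilon_0\le\langle\nabla J(\theta),F(\theta)^{-1}\bar s(\theta)\rangle.\tag{5}$$
The map $\bar s$ is bounded by $M_g$ and is $M_h$-Lipschitz. In particular, $\|u\|\le M_g/\mu_F$.

Write $F$ as the average, with weights $(1-\gamma)\gamma^k$, of the expected outer product of the score at time $k$. Differentiate the $k$th term in a unit direction. The integrand contributes at most $2M_gM_h$, and the trajectory law at most $(k+1)M_g^3$. So $F$ is Lipschitz on $\mathbb R^d$ with constant $2M_gM_h+M_g^3/(1-\gamma)$. For two points of $\Omega$, the identity
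$$u-u'=F^{-1}(\bar s-\bar s')+F^{-1}(F'-F)F'^{-1}\bar s'$$
gives the stated $\Lambda$. ∎

**Lemma 2 (Dubins and Savage, 1965).** Let $X_j$ be martingale differences with conditional variances $V_j$. For $a,b>0$,
$$\mathbb P\Big(\exists n:\ \sum_{j\le n}X_j\ge a+b\sum_{j\le n}V_j\Big)\le\frac1{1+ab}.$$

**Lemma 3.** There is an absolute constant $c_1\in(0,1)$ with the following property. Let $\xi_i$ be martingale differences with $|\xi_i|\le60$ and conditional variances at least $1/50$. Let $X=\sum_ia_i\xi_i$ with deterministic weights, and let $v=\sum_ia_i^2$. Then each of the events $\{X\ge c_1\sqrt v\}$ and $\{X\le-c_1\sqrt v\}$ has probability at least $c_1$.

*Proof.* We have $v/50\le\mathbb EX^2\le60^2v$, and $\mathbb EX^4=\mathcal O(v^2)$ by Azuma's inequality. Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$, which is at least a constant times $\sqrt v$. Since $\mathbb EX=0$, both $X_+$ and $X_-$ have mean $\mathbb E|X|/2$. Apply the Paley–Zygmund inequality to each. ∎

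## D Proof of Theorem 1 (MPG)

Set $\alpha=4\Lambda\beta\le1$, $h=\alpha\lambda$, $\theta_{-1}=\theta_0$ and $p_t=\theta_t-\theta_{t-1}$. Then MPG reads
$$(1+\alpha)p_{t+1}=p_t+hg_t .$$
Write $f_t=f(\theta_t)$ and $u_t=u(\theta_t)$, and define
$$y_t=p_t-\beta u_t,\qquad K_t=\frac{\|y_t\|^2}{2h},\qquad\Phi_t=f_{t-1}+\Big(1+\frac{3\alpha}8\Big)K_t,$$
$$M_t=\langle g_t-\nabla J(\theta_t),y_t\rangle-\frac\alpha8K_t,\qquad R_t=\frac h2\|g_t\|^2+\frac{2\beta^2U^2}\lambda .$$
Let $\delta=2\Lambda\lambda G^2+2\beta U^2/\lambda$. The choice of $\lambda$ gives $\delta\le\delta_T$, and the AM–GM inequality gives $\beta UG\le\delta$. Let $\mathbb E_t$ denote expectation given the history before $g_t$ is drawn. Then $\mathbb E_tM_t\le0$ and $\mathbb E_tR_t\le\beta\delta$. Since $p_0=0$, we also have $\Phi_0\le\Delta/2+\delta$.

**Lemma 4.** For every $t$, $f_t\le\Phi_t+2\delta$. If $\theta_t\in\Omega$, then
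$$(1+\beta)\Phi_{t+1}\le\Phi_t+M_t+R_t.\tag{6}$$

*Proof.* The update gives
$$(1+\alpha)y_{t+1}=y_t+hg_t-\beta(u_{t+1}-u_t)-\alpha\beta u_{t+1}.$$
Since $u$ is $\Lambda$-Lipschitz,
$$\beta\|u_{t+1}-u_t\|\le\tfrac\alpha4\|p_{t+1}\|\le\tfrac\alpha4(\|y_{t+1}\|+\beta U).$$
Therefore
$$\big(1+\tfrac{3\alpha}4\big)\|y_{t+1}\|\le\|y_t+hg_t\|+\tfrac{3\alpha}4\cdot\tfrac53\beta U .$$
By convexity of the square,
$$\big(1+\tfrac{3\alpha}4\big)\|y_{t+1}\|^2\le\|y_t+hg_t\|^2+\tfrac{25}{12}\alpha\beta^2U^2.$$
Dividing by $2h$ yields
$$\big(1+\tfrac{3\alpha}4\big)K_{t+1}\le K_t+\langle g_t,y_t\rangle+\frac h2\|g_t\|^2+\frac{25\beta^2U^2}{24\lambda}.\tag{7}$$

Next apply (4) with $\theta=\theta_t$ and $\theta'=\theta_{t-1}$. Using $\|p_t\|^2\le2\|y_t\|^2+2\beta^2U^2$ and $\lambda L\le1/8$,
$$\langle\nabla J(\theta_t),p_t\rangle\le f_{t-1}-f_t+\frac\alpha4K_t+\frac{\beta^2U^2}{8\lambda}.$$
Substituting into (7) gives, for every $t$,
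$$f_t+\beta\langle\nabla J(\theta_t),u_t\rangle+\big(1+\tfrac{3\alpha}4\big)K_{t+1}\le\Phi_t+M_t+R_t.\tag{8}$$

The left side is at least $f_t-\beta UG$. Both $f_t$ and $\Phi_t$ are determined before $g_t$ is drawn, so applying $\mathbb E_t$ proves the first claim.

If $\theta_t\in\Omega$, the inner product in (8) is at least $f_t$. Moreover, $\beta\le\alpha/4$ and $\alpha\le1$ give $(1+\beta)(1+\frac{3\alpha}8)\le1+\frac{3\alpha}4$. This proves (6). ∎

**End of the proof of Theorem 1.** If $\delta>\Delta/12$, take $\mathcal E=\emptyset$. Otherwise let $t^\star=\min\{t:\theta_t\notin\Omega\}$ and $\mathcal E=\{t^\star\ge T\}$. By Lemma 4,
$$\Phi_{t^\star}>\Delta-2\delta>0.\tag{9}$$

*The expected gap.* Let $x_t=\mathbb E[\Phi_t\mathbf 1\{t^\star\ge t\}]$. By (6) and (9),
$$(1+\beta)x_{t+1}\le\mathbb E[\Phi_t\mathbf 1\{t^\star>t\}]+\beta\delta\le x_t+\beta\delta .$$
Hence $x_T\le\delta+(1+\beta)^{-T}\Delta/2\le\delta+\Delta/T$. Adding the $2\delta$ from Lemma 4 gives the first bound.

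*The exit probability.* Let $Y_t=\sum_{j<t}(1+\beta)^{j-t}M_j$. If $t^\star<T$, then unrolling (6) and using (9) gives
$$Y_{t^\star}+\sum_{j<T}R_j>\frac\Delta2-3\delta\ge\frac\Delta4 .$$
By Markov's inequality, $\mathbb P(\sum_{j<T}R_j\ge\Delta/8)\le8\beta T\delta/\Delta$.

To control $Y_t$, split $\{1,\dots,T\}$ into at most $3\beta T$ intervals of length at most $1/\beta$. Fix one interval, with right endpoint $n$, and let $c_j=(1+\beta)^{j-n}\le1$ for $j<n$. If $Y_t\ge\Delta/8$ for some $t$ in the interval, then $\sum_{j<t}c_jM_j\ge\Delta/24$.

The martingale difference $c_j\langle g_j-\nabla J(\theta_j),y_j\rangle$ has conditional variance
$$V_j\le2c_j^2\alpha\lambda G^2K_j\le8\delta\cdot c_j\frac\alpha8K_j .$$
Lemma 2 with $a=\Delta/24$ and $b=1/(8\delta)$ bounds the probability of this event by $192\delta/\Delta$. Summing over the intervals and using $\beta T=2\log T$ completes the proof. ∎

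## E Proof of Theorem 2 (Vanilla-PG)

Notation in this appendix is local. Write $\theta=(z,w)\in\mathbb R^2\times\mathbb R$, let $(r,\varphi)$ be the polar coordinates of $z$, and set $\Psi=\varphi+r^2$. The level curves of $\Psi$ are spirals. The instance depends on an integer $N$, which is assumed sufficiently large. Implicit constants do not depend on $N$ or on the schedule.

### E.1 The instance

Fix the following smooth functions:

- a $2\pi$-periodic $\phi$ with $\phi'=-1$ outside $(-\frac\pi4,\frac\pi4)+2\pi\mathbb Z$;
- a step $S:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$;
- a cutoff $\chi$, equal to $1$ on $[\frac12,1]$ and supported in $[\frac14,\frac32]$;
- a nondecreasing cap $\Gamma\le\frac1{25}$, equal to the identity up to $\frac1{50}$ and constant from $\frac1{25}$ on.

With $c_1$ from Lemma 3, define the absolute constants
$$b=\frac1{400\|\phi'\|_\infty},\quad c_2=\frac{c_1^3}{64\cdot60^2},\quad\tau=\max\Big\{\frac{1280}{c_1},\frac\pi b\Big\},\quad\kappa=\frac{c_2}{16\tau},\quad p=\frac{c_1^2}4,$$
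and set
$$K=\Big\lceil\frac{16\log N}{c_2}\Big\rceil,\qquad\mu=\frac{p}{4800\,\tau KN}.$$

Let $P(\psi,y)=S(y)\phi(\psi)+(1-S(y))\phi(\psi-\pi)$, and define
$$W(\theta)=\frac b{N^2}\,\chi(r)\,P(N\Psi,Nw),\qquad\tilde f=\mu r^2+(r-2)_+^4+\frac\kappa2w^2+W,\qquad f=\Gamma(\tilde f).$$
The function $W$ is single-valued because $N$ is an integer. It satisfies $|W|=\mathcal O(N^{-2})$ and $\|\nabla^2W\|=\mathcal O(1)$, and $\|\nabla W\|\le C_0/N$ for an absolute $C_0$. Since $W$ vanishes for $r\le1/4$ and $N^2\mu\to\infty$, we have $\mu r^2+W\ge0$. Hence $f\ge0$ and $f(0)=0$, and the first two derivatives of $f$ are bounded uniformly in $N$. Take $\theta_0=((1,0),0)$.

**The MDP.** The process starts in state 1 and then moves to the absorbing state 2. In state 1, the action $a\in\mathbb R^2$ earns reward $\mathbf 1\{1\le a_1\le2\}$. In state 2, the reward is zero.

**The policy.** The two action coordinates are independent unit-scale Cauchy variables. Their locations are $(m_1,m_2)$ in state 1 and $(m_3,m_4)$ in state 2. The return is then $I(m_1)$, where
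$$I(m)=\frac{\arctan(2-m)-\arctan(1-m)}\pi .$$
On $[-1,0]$, the function $I$ has positive derivative and increases from $0.0451\ldots$ to $0.1024\ldots$. Define
$$m_1=I^{-1}\big(I(0)-f(\theta)\big)\in[-1,0],\qquad m_2=\kappa w .$$
For $r\le3$, define $m_3$ and $m_4$ by
$$m_3e^{m_3^2/8}=r\cos\Psi,\qquad m_4e^{m_4^2/8}=r\sin\Psi,$$
and extend them to smooth compactly supported functions of $z$. The map $z\mapsto(r\cos\Psi,r\sin\Psi)$ rotates $z$ by the angle $|z|^2$, so it is a smooth diffeomorphism. The map $m\mapsto me^{m^2/8}$ is also one.

Thus $J=I(0)-f$, and the policy at $\theta=0$ is the best in the class. We take it as $\bar\pi$. All four of its locations are zero.

### E.2 Verification of the assumptions

The Cauchy score $\varsigma(x)=2x/(1+x^2)$ and its derivative are bounded. So are the first two derivatives of every $m_j$. This gives Assumption 1.

For a standard Cauchy variable $X$,
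$$\mathbb E\varsigma(X)^2=\tfrac12,\qquad\mathbb E\varsigma(X-m)=\tfrac12k(m),\quad\text{where }k(m)=-\frac m{1+m^2/4}.$$
Both states have occupancy $1/2$. With $n=\nabla m_1$ and $F_0=\sum_{j=2}^4\nabla m_j\nabla m_j^\top$, it follows that
$$4F=F_0+nn^\top,\qquad4\bar s=\sum_{j=1}^4k(m_j)\nabla m_j .$$
Take $\Delta<1/50$. On $\Omega$ we then have $f=\tilde f$, $r<3$ and $\kappa^2w^2\le1$. There $F_0$ is bounded below by a positive constant, which gives Assumption 2.

For Assumption 3, let $u_0$ be the vector field
$$\dot r=-r,\qquad\dot\varphi=2r^2,\qquad\dot w=-\frac w{1+\kappa^2w^2/4}.$$
It satisfies $\dot\Psi=0$. By the definitions of the locations, $\dot m_j=k(m_j)$ for $j=2,3,4$.

Along $u_0$, the phase $N\Psi$ is constant, and $S'(Nw)\ne0$ only when $|w|\le1/N$. So $\dot W=\mathcal O(N^{-2})\mathbf 1\{r\ge\frac14\}$. The terms $(r-2)_+^4$ and $\frac\kappa2w^2$ each decrease at a rate of at least $\frac32$ times their value. Hence, on $\Omega$,
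$$\langle\nabla J,u_0\rangle-\tfrac32f\ \ge\ \tfrac12\mu r^2-\mathcal O(N^{-2})\mathbf 1\{r\ge\tfrac14\}\ \ge\ 0 .$$

The field $u=F^{-1}\bar s$ solves $(F_0+nn^\top)u=F_0u_0+k(m_1)n$. Multiplying by $n^\top F_0^{-1}$ gives
$$\langle n,u\rangle=\frac{\langle n,u_0\rangle+q\,k(m_1)}{1+q},\qquad q=n^\top F_0^{-1}n .$$
Since $f$ is smooth and nonnegative, $\|\nabla f\|^2=\mathcal O(\Delta)$ on $\Omega$. So $q\le1/2$ for a small absolute $\Delta$. Also $k(m_1)\ge0$, and $\nabla J=I'(m_1)n$ with $I'(m_1)>0$. Therefore
$$\langle\nabla J,u\rangle\ge\tfrac23\langle\nabla J,u_0\rangle\ge f.$$
This is (5) with $\varepsilon_0=0$. Finally, $f(\theta_0)\le2\mu\le\Delta/2$. Part 1 is proved.

### E.3 The Vanilla-PG recursion

Only the first reward can be nonzero, so (2) becomes $g=-\varrho\,\nabla f+\kappa\zeta e_3$, where
$$\varrho=\mathbf 1\{1\le a_1\le2\}\frac{\varsigma(a_1-m_1)}{I'(m_1)},\qquad\zeta=\mathbf 1\{1\le a_1\le2\}\,\varsigma(a_2-m_2).$$
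On the rewarded event, $\varsigma(a_1-m_1)\in[0.6,1]$. Since $I'(m_1)=\mathbb E[\mathbf 1\{1\le a_1\le2\}\varsigma(a_1-m_1)]$, it lies between $0.6\,I(m_1)$ and $I(m_1)$. Hence
$$2|\zeta|\le\varrho\le40,\quad|\zeta|\le1,\quad\mathbb E\varrho=1,\quad\mathbb E[\zeta\mid\varrho]=0,\quad\mathbb E\zeta^2\ge\tfrac1{50}.\tag{10}$$
The rest of the proof uses only (10). The choice $\varrho=1$, $\zeta=\pm\frac12$ also satisfies it, which proves Remark 1.

Let $\ell_t\in[0,40]$ be $\lambda_t$ times the batch average of $\varrho$.

**Lemma 5.** All iterates satisfy $r_t\le2$ and $|w_t|\le1$.

*Proof.* In this region $\tilde f<1/50$, so $f=\tilde f$. Since $\kappa\ell_t\le1$ and $C_0/N\le\kappa/2$,
$$|w_{t+1}|\le(1-\kappa\ell_t)|w_t|+\ell_tC_0/N+\kappa\ell_t/2\le1 .$$
The step in $z$ has length $\mathcal O(1/N)$. If $r_t\ge3/2$, then $z_{t+1}=(1-2\mu\ell_t)z_t$. So $r_{t+1}\le2$. ∎

The third coordinate therefore evolves as
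$$w_{t+1}=(1-\kappa\lambda_t)w_t-\lambda_t\partial_wW(\theta_t)+\kappa\lambda_t\bar\xi_t.\tag{11}$$
Here $\bar\xi_t$ is the average of $B_t$ conditionally independent copies of $\xi=(1-\varrho)\partial_wf/\kappa+\zeta$. By (10) and $|\partial_wf|\le\frac32\kappa$, the variable $\xi$ is centered, bounded by $60$, and has variance at least $1/50$.

### E.4 The noise switches the gates

Split time greedily into *cells*, each with $\sum\lambda_t\in[\tau,\tau+1)$. A *block* consists of $3K$ consecutive cells. For cell $i$, let $Q_i=\sum\lambda_t^2/B_t$. Fix an absolute constant $D\ge1$ with
$$\tfrac14\kappa c_1\sqrt{D/2}\ge2+C_0/\kappa .$$
A cell is *hot* if $Q_i\ge D/N^2$. A block is hot if its middle third contains a hot cell. These notions depend only on the schedule.

A cell is a *positive run* if $\sum\ell_t\ge\tau/2$ over the cell and $w_t\ge1/N$ throughout it. A *negative run* is defined in the same way, with $w_t\le-1/N$.

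**Lemma 6.** Given the history before a hot block, the block contains a positive run with probability at least $c_1/2$. The same holds for negative runs.

*Proof.* Start the recursions
$$X_{t+1}=(1-\kappa\lambda_t)X_t+\lambda_t\bar\xi_t,\qquad v_{t+1}=(1-\kappa\lambda_t)^2v_t+\lambda_t^2/B_t$$
from zero at the beginning of the block. The sequence $v_t$ is deterministic and at most $1/\kappa$. By (11), after the first $K$ cells,
$$|w_t-\kappa X_t|\le e^{-\kappa\tau K}+\frac{C_0}{\kappa N}\le\frac{1+C_0/\kappa}N.\tag{12}$$

*Choosing a cell.* Over one cell, $\prod(1-\kappa\lambda_t)^2\ge1-4\kappa\tau=1-c_2/4$. So the values $v^{(i)}$ at the starts of the cells satisfy
$$v^{(i+1)}\ge(1-c_2/4)(v^{(i)}+Q_i).$$
Let $i$ be a hot cell in the middle third. Then $v^{(i+1)}\ge D/(2N^2)$.

Whenever $Q_j>c_2v^{(j)}$, we have $v^{(j+1)}\ge(1+c_2/2)v^{(j)}$. This cannot happen for all of the next $K$ cells, because $(1+c_2/2)^K\ge N^4$ and $v_t\le1/\kappa$. Let $j>i$ be the first cell for which it fails. This cell lies in the block, and $v=v^{(j)}$ satisfies
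$$v\ge\frac D{2N^2},\qquad Q_j\le c_2v .$$

*The cell is a run with constant probability.* Let $t_1$ be its first time. Lemma 3 gives $X_{t_1}\ge c_1\sqrt v$ with probability at least $c_1$. Within the cell,
$$X_t=\Pi_t(X_{t_1}+Z_t),\qquad\Pi_t=\prod_{t_1\le s<t}(1-\kappa\lambda_s)\ge\tfrac12,$$
where $Z_t$ is a martingale with second moment at most $4\cdot60^2Q_j$.

By Kolmogorov's inequality, $\max_t|Z_t|>c_1\sqrt v/2$ has probability at most $16\cdot60^2c_2/c_1^2=c_1/4$. By Chebyshev's inequality and $\mathbb E\varrho^2\le40$, the event $\sum\ell_t<\tau/2$ has probability at most $320/\tau\le c_1/4$.

So, with probability at least $c_1/2$, we have $\sum\ell_t\ge\tau/2$ and $X_t\ge c_1\sqrt v/4$ throughout the cell. By (12) and the choice of $D$, the latter gives $w_t\ge1/N$. Negative runs are handled identically. ∎

### E.5 The gates move the iterate outward

Lift $\varphi$ continuously along the iterates. Define
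$$\Xi=-\frac1{4r^2}-\varphi,\qquad\iota_t=\Big\lfloor\frac{N\Psi_t}\pi+\frac12\Big\rfloor .$$
The counter $\iota_t$ labels the nearest gate. Direct computation gives
$$\langle\nabla\Xi,\nabla\Psi\rangle=0,\qquad\Psi+\Xi=r^2-\frac1{4r^2}.$$

**Lemma 7.** Consider a time interval on which $r_t\in[\frac12,1]$. On this interval:

1. $|\Xi_{t+1}-\Xi_t|\le200\mu\lambda_t$.
2. $\iota_t$ is nondecreasing.
3. $\iota_t$ increases over any subinterval that contains both a positive and a negative run.

*Proof.* In this annulus,
$$z_{t+1}-z_t=-\ell_t\Big(2\mu z_t+\frac bN\,\partial_\psi P\,\nabla\Psi\Big),$$
which has length $\mathcal O(\ell_t/N)$. By orthogonality and Taylor's theorem,
$$|\Xi_{t+1}-\Xi_t|\le\ell_t\mu/r_t^2+\mathcal O(\ell_t/N^2)\le5\mu\ell_t.$$
This proves (1), since $\ell_t\le40\lambda_t$.

Let $\psi_t=N\Psi_t$. Since $N\mu\to0$, Taylor's theorem also gives
$$\psi_{t+1}-\psi_t=\ell_t\big(-b\|\nabla\Psi\|^2\partial_\psi P+o(1)\big),\qquad\|\nabla\Psi\|^2=4r^2+r^{-2}\in[4,5].$$
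So $|\psi_{t+1}-\psi_t|\le240b\|\phi'\|_\infty<\pi/4$ at every step. Wherever $\partial_\psi P=-1$, we have $\psi_{t+1}-\psi_t\ge3b\ell_t$.

For the counter to drop below $m$, a step would have to start in $[(m-\frac12)\pi,(m-\frac14)\pi]$. There $\partial_\psi P=-1$ for every $w$, so $\psi$ cannot decrease. This proves (2).

For (3), suppose that the counter equals $m$ throughout. If $m$ is odd, consider the positive run, during which $P=\phi(\psi)$. If $m$ is even, consider the negative run, during which $P=\phi(\psi-\pi)$. In both cases $\partial_\psi P=-1$ on all of $[(m-\frac12)\pi,(m+\frac12)\pi)$. So $\psi$ gains at least $3b\tau/2>\pi$ during that run, a contradiction. ∎

**End of the proof of Theorem 2.** Suppose that $\sum_{t<T}B_t\le KN^3/(4D)$. Group the cells into consecutive *rounds* of two blocks. A complete round is hot if both blocks are hot. It is *successful* if it contains runs of both signs. By Lemma 6, a hot round is successful with conditional probability at least $p$.

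*Most rounds are hot.* By Cauchy–Schwarz, a cell that is not hot uses
$$\sum B_t\ge\frac{(\sum\lambda_t)^2}{Q_i}\ge\frac{N^2}D$$
samples. A complete round that is not hot contains $K$ such cells. So there are at most $N/4$ such rounds.

*Successes are frequent.* Fix $k$ consecutive complete rounds, of which $k'$ are hot and $Y$ are successful. Then
$$\mathbb Ee^{-Y}\le\big(1-p(1-e^{-1})\big)^{k'}\le e^{-pk'/2}.$$
So $Y\ge pk'/2-N/10$ except with probability $e^{-N/10}$. There are at most $T^2\le N^8$ choices of consecutive rounds, and $k'\ge k-N/4$. With probability at least $1-N^8e^{-N/10}$, every choice therefore satisfies
$$Y\ge\frac{pk}2-\frac N4.\tag{13}$$

*The annulus is never crossed.* Work on this event, and suppose that $r_t<1/2$ for the first time at $t_2\le T$. Let $t_1$ be the earliest time such that $r_t\le1$ on all of $[t_1,t_2]$. Then $r_{t_1}\ge1-\mathcal O(1/N)$. So $\Psi+\Xi=r^2-1/(4r^2)$ falls by more than $1$ between $t_1$ and $t_2$.

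Let $[t_1,t_2)$ contain $k$ complete rounds, of which $Y$ are successful. By Lemma 7, the counter rises by at least $Y$, so the change in $\Psi$ is at least $\pi(Y-1)/N$. The interval meets at most $k+2$ rounds, each with $\sum\lambda_t\le12K\tau$. So $\Xi$ falls by at most
$$2400\mu K\tau(k+2)=\frac{p(k+2)}{2N}.$$
By (13), the change in $\Psi+\Xi$ is at least $-\frac14-\frac5N$. This is a contradiction.

*Conclusion.* With probability at least $1-N^8e^{-N/10}$, every iterate has $r_t\ge1/2$, and hence
$$f(\theta_t)\ge\mu/4-\mathcal O(N^{-2})\ge\mu/5 .$$
Take the largest $N$ with $\mu/5>\varepsilon$. Then $N\asymp1/(\varepsilon\log(1/\varepsilon))$ and $KN^3\asymp\varepsilon^{-3}/\log^2(1/\varepsilon)$. The failure probability is at most $\varepsilon$ when $\varepsilon$ is small. ∎

## F Proof of Theorem 3 (A-MPG)

For a state $(\theta,p)$, define
$$y=p-\beta u(\theta),\qquad K=\frac{\|y\|^2}{2h},\qquad\Phi=f(\theta)+K\ge0 .$$
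Let $\delta=8\Lambda\beta^2U^2/h+2h\sigma^2/\beta$. The choice of $h$ gives $\delta\le\delta'_T$, and we have $\alpha\le1/4$.

One iteration has two parts. The *flight* follows $\dot\theta=p$, $\dot p=-\alpha p$ for time $q_t$. The *kick* maps $(\theta,p)$ to $(\theta+2hg,\,p+hg)$. A superscript $+$ marks values after the kick.

**Lemma 8.** At almost every time of a flight at which $\theta\in\Omega$, a kick applied at that time satisfies
$$(1+\beta)\,\mathbb E\Phi^+\le\Phi-\dot\Phi+\beta\delta .$$

*Proof.* During the flight, $\dot y=-\alpha(y+\beta u)-\beta\dot u$, and $\beta\|\dot u\|\le\frac\alpha4(\|y\|+\beta U)$. Hence
$$\tfrac d{ds}\|y\|^2\le-\tfrac32\alpha\|y\|^2+\tfrac52\alpha\beta U\|y\|\le-\alpha\|y\|^2+\tfrac{25}8\alpha\beta^2U^2 .$$
By (3), $\dot f=-\langle\nabla J,y+\beta u\rangle\le-\langle\nabla J,y\rangle-\beta f$. Together these give
$$\dot\Phi\le-\langle\nabla J,y\rangle-\beta f-\alpha K+2\alpha\beta^2U^2/h.\tag{14}$$

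At the kick, $y^+=y+hg-v$, where $v=\beta(u(\theta^+)-u(\theta))$ satisfies $\|v\|\le\frac\alpha2h\|g\|$. Expand the square and use
$$2\|y\|\|v\|\le\tfrac\alpha4\|y\|^2+\alpha h^2\|g\|^2,\qquad\big(1+\tfrac\alpha2\big)^2+\alpha\le2 .$$
This gives $K^+\le(1+\frac\alpha4)K+\langle g,y\rangle+h\|g\|^2$. Smoothness and $hL\le1/4$ give
$$\mathbb Ef^+\le f-\tfrac32h\|\nabla J\|^2+\tfrac12h\sigma^2.$$
Adding the two bounds,
$$\mathbb E\Phi^+\le\Phi+\tfrac\alpha4K+\langle\nabla J,y\rangle-\tfrac h2\|\nabla J\|^2+\tfrac32h\sigma^2.\tag{15}$$

Since $\langle\nabla J,y\rangle\le K+\frac h2\|\nabla J\|^2$, inequality (15) also gives $\mathbb E\Phi^+\le f+3K+\frac32h\sigma^2$. Add $\beta$ times this to (15), and use $\beta\le\alpha/4$:
$$(1+\beta)\mathbb E\Phi^+\le\Phi+\beta f+\alpha K+\langle\nabla J,y\rangle+2h\sigma^2 .$$
The claim follows from (14). ∎

**End of the proof of Theorem 3.** Given $(\theta_t,p_t)$, let $s^\star\in[0,\infty]$ be the first time at which the flight has $f\ge\Delta$. Say that iteration $t$ *exits* if $q_t\ge s^\star$. This has conditional probability $e^{-s^\star}$.

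Integrate Lemma 8 against the density $e^{-s}$ of $q_t$ over $[0,s^\star)$. Integration by parts gives
$$\int_0^{s^\star}(\Phi-\dot\Phi)e^{-s}\,ds=\Phi_t-e^{-s^\star}\Phi(s^\star)\le\Phi_t-\Delta e^{-s^\star},$$
where the boundary term vanishes if $s^\star=\infty$.

Let $x_t$ be the expectation of $\Phi_t$ on the event that no earlier iteration exited. Let $\omega_t$ be the probability that iteration $t$ is the first to exit. We obtain
$$(1+\beta)x_{t+1}+\Delta\,\omega_t\le x_t+\beta\delta,\qquad x_0\le f(\theta_0)+\delta .$$

Let $\mathcal E$ be the event that none of the $T$ iterations exits. Dropping $\omega_t$ gives
$$\mathbb E[f(\theta_T)\mathbf 1_{\mathcal E}]\le x_T\le\delta+(1+\beta)^{-T}f(\theta_0).$$
Summing over $t$ and using $x_t\ge0$ gives
$$\Delta\,\mathbb P(\mathcal E^c)\le f(\theta_0)+(1+\beta T)\delta\le f(\theta_0)+3\delta\log T.\qquad∎$$
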